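# Learning From What Fools You: The Optimal Exponent Is Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Głuch and Urbanke showed that a class of VC-dimension $d$ can be learned to error $\epsilon$ from $O(d\log^9(1/\epsilon))$ random counterexamples, and used this to turn an attacker into a teacher. They conjectured that the true complexity is $d\log(1/\epsilon)$. We show that it is $d\log^2(1/\epsilon)$, up to powers of $\log\log(1/\epsilon)$, as soon as $d$ exceeds a fixed power of $\log\log(1/\epsilon)$. The lower bound is unconditional and applies to every learner. It even excludes $\mathrm{poly}(d)\cdot\log^{2-c}(1/\epsilon)$ queries, for every $c>0$.

The matching learner does not need exactly random counterexamples. Against any attacker, it either reaches error $\epsilon$ or presents a classifier whose adversarial examples are at total variation distance $0.99$ from its natural errors.

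## 1 Introduction

An attacker who keeps fooling a classifier also keeps showing where the classifier is wrong. Głuch and Urbanke (2021) proposed to build defenses on this observation. They modelled the attacker as a source of random errors, which is a version of the Equivalence Query (EQ) model of Angluin (1988). They proved that $O(d\log^9(1/\epsilon))$ such errors do the work of $\Theta(d/\epsilon)$ ordinary examples.

Their work leaves two questions. How much is an attacker really worth? They conjectured that $O(d\log(1/\epsilon))$ errors suffice and asked for an upper or lower bound. And what survives if the attacker is not a perfect sampler? Their guarantee says nothing once the attacks deviate from the distribution of natural errors. We answer both questions.

First: We determine the query complexity up to doubly logarithmic factors. The exponent of $\log(1/\epsilon)$ is two. The lower bound is our main technical contribution. It uses a class of very small VC-dimension on which the learner must pay almost $\log(1/\epsilon)$ queries at each of almost $\log(1/\epsilon)$ scales of error.

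Second: We attain this exponent with any attacker whose examples have a constant overlap, however small, with the natural errors. The learner uses only an oracle that finds a consistent hypothesis.

## 2 Models of learning and attack

**Notation.** Logarithms are binary and $[i]=\{1,\dots,i\}$. We assume $\epsilon<1/32$ and $d\ge1$, and write
$$L=\log(1/\epsilon),\qquad \ell=\log L .$$
The function $f\oplus U$ is $f$ with its predictions flipped on $U$.

The learner knows a class $\mathcal H\subseteq\{-1,+1\}^X$. It knows neither the ground truth $h\in\mathcal H$ nor the distribution $\mathcal D$ on $X$. The risk of $f$ is $R(f)=\mathcal D(f\ne h)$. We make the usual measurability assumptions. The class in our lower bound is finite.

**EQ-learning.** The learner may query any $f:X\to\{-1,+1\}$. It receives an independent sample from $\mathrm{EQ}(f):=\mathcal D|_{f\neq h}$, or "YES" if $R(f)=0$. For every $h$ and $\mathcal D$ it must output, with probability at least $2/3$, a function of risk at most $\epsilon$. It may be randomized, improper and computationally unbounded. Let $Q(d,\epsilon)$ be the least number of queries that suffices for every class of VC-dimension at most $d$.

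**Definition 1 (Adversary).** An adversary assigns to every classifier $f$ a distribution $\mathbf A(f)$ on $X$, which may depend on $h$ and $\mathcal D$. In each round the learner presents some $f$ and receives $(x,h(x))$ for an independent $x\sim\mathbf A(f)$.

If $x$ is a successful attack, its label is just $-f(x)$. The *strong* adversaries of Głuch and Urbanke are those with $\mathbf A(f)=\mathrm{EQ}(f)$.

## 3 Main results

All proofs are in the appendix.

**Theorem 1.** *There are constants $c,C,\epsilon_0>0$ such that for all $\epsilon<\epsilon_0$ and $d\ge C\ell^5$,*
$$c\,\frac{d\log^2(1/\epsilon)}{\ell^{13}}\;\le\;Q(d,\epsilon)\;\le\;C\,d\log^2(1/\epsilon)\,\ell .$$

Taking $d=\lceil C\ell^5\rceil$ shows that no bound of the form $\mathrm{poly}(d)\log^{a}(1/\epsilon)$ holds with $a<2$. More precisely, a bound $F(d)\log^{a}(1/\epsilon)$ with fixed $a<2$ forces $F(d)\ge2^{\Omega(d^{1/5})}$.

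The upper bound is the case $\gamma=1$, $\mathbf A=\mathrm{EQ}$ of the next theorem. (The learner stops if it ever hears "YES".)

**Theorem 2.** *Let $\mathcal H$ have VC-dimension at most $d$, and let $\gamma\in(0,1]$ and $\delta\in(0,1)$. Algorithm 1 runs for*
$$O\!\left(\gamma^{-4}L^2\big(d\log(L/\gamma)+\log(1/\delta)\big)\right)$$
*rounds and presents $O(L^2/\gamma^2)$ different functions. For every $h$, $\mathcal D$ and $\mathbf A$, with probability at least $1-\delta$, one of the following holds:*

- *its output has risk at most $\epsilon$;*
- *it presented a function $f$ with $R(f)>\epsilon/8$ and $\mathrm{TV}(\mathbf A(f),\mathrm{EQ}(f))>1-\gamma$.*

## 4 Discussion

We first review what was known. Boosting with random counterexamples goes back to Bshouty and Gavinsky (2002). Exact learning from random counterexamples was studied by Angluin and Dohrn (2017), Bhatia (2021) and Chase, Freitag and Reyzin (2024). Braverman et al. (2026) extended it to symmetric counterexample generators. The bounds for exact learning depend on the size or the Littlestone dimension of the class, and both can be infinite when $d=1$.

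For VC classes under an unknown distribution, the best published bound we know is the $O(d\log^9(1/\epsilon))$ of Głuch and Urbanke. It also underlies the quantum learner of Salmon, Strelchuk and Gur (2023). A different line of work handles arbitrary attacks by allowing the classifier to abstain (Goldwasser et al., 2020; Goel et al., 2023; Blanchard et al., 2026). Our classifiers never abstain.

**Why two logarithms?** Suppose the current classifier has risk $\eta$. A few counterexamples give a hypothesis that repairs most of its errors. That hypothesis may be wrong on a constant fraction of the rest of the space, and trimming this damage down to $\eta$ takes about $\log(1/\eta)$ further batches. One might hope to reuse the trimming when the risk is next halved. Theorem 1 says that in general almost nothing can be saved.

**What does this imply for defenses?** The scheme of Głuch and Urbanke either learns or meets a classifier for which $\mathbf A(f)\ne\mathrm{EQ}(f)$. They asked for a version that guarantees a large distance between these distributions, as a step towards detecting attacks. Theorem 2 gives a distance arbitrarily close to the maximum. If learning fails, then for some presented $f$ there is a test separating attacks from natural errors whose two error probabilities sum to less than $\gamma$.

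**Where do the ideas come from?** The lower bound uses secret sharing (Shamir, 1979) and the idea of revoking keys from broadcast encryption (Fiat and Naor, 1993; Naor and Pinkas, 2000). Hardt and Ullman (2014) and Steinke and Ullman (2015) placed keys in data points to prove lower bounds for adaptive data analysis. Our merging of bundles resembles the logarithmic method of Bentley and Saxe (1980). We make no cryptographic assumption.

## 5 The Upper Bound

The algorithm improves a classifier $g$ by flipping it on a region $U$. It starts with $U=X$ and shrinks $U$ repeatedly. An attack on $g\oplus U$ either shows that $U$ is too large, or shows errors of $g$ that $U$ has lost. In the first case we shrink $U$ further. In the second case we remember the examples, so that later passes keep them inside $U$.

### 5.1 The Algorithm

Put $k=\lceil256L/\gamma\rceil$, $P=\lceil4096/\gamma\rceil$ and $\alpha=\gamma^2/(2^{14}k)$. Let $Z=d\log(L/\gamma)+\log(1/\delta)$, and let $m$ and $m'$ be sufficiently large constant multiples of $Z/\gamma$ and $Z/\alpha$.

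**Algorithm 1.** Start with any $g$. Repeat the following *epoch* $\lceil L\rceil$ times, then return $g$.

1. Set $S:=\emptyset$.
2. Perform $P$ *passes*, each as follows.
   - Set $U:=X$.
   - For $i=1,\dots,k$: set $f_i:=g\oplus U$ and draw $m$ examples from $\mathbf A(f_i)$. Find $h_i\in\mathcal H$ consistent with them and with $S$. Set $U:=U\cap\{h_i\ne g\}$.
   - Draw $m'$ examples from the mixture $\frac1k\sum_i\mathbf A(f_i)$ and add them to $S$.
3. Replace $g$ by the majority vote of all $Pk$ functions $f_i$ of this epoch.

### 5.2 Proof of correctness

Call a run *typical* if two conditions hold. Every hypothesis consistent with a batch of size $m$ has error at most $\gamma/4$ on the distribution of that batch. The same is true of the batches of size $m'$, with error $\alpha$.

**Lemma 1.** *Consider a typical run in which the second alternative of Theorem 2 does not occur. If an epoch starts with $R(g)\le\eta$, where $\eta\ge\epsilon$, then it ends with $R(g)\le\eta/2$.*

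Theorem 2 follows from this lemma and the PAC bound.

## 6 The Lower Bound

We build a *gadget* that forces $M$ mistakes, has VC-dimension $\mathrm{polylog}(M)$, and whose components have mass at least $2^{-M\,\mathrm{polylog}(M)}$. We then stack $M$ gadgets at almost no cost in dimension.

A gadget has rare positive points, called *clean*, and $M$ *levels* of much heavier negative points. Some negative points of every unseen level look exactly like fresh clean points. The learner must therefore work through the levels before it can afford to label clean points correctly.

If the levels were unrelated, the VC-dimension would be at least $M$. To keep it small, a few negative points of late levels must determine all earlier levels. So each negative point carries an encrypted share of the earlier levels, and each later point carries a key. Clean points carry keys too, since otherwise they could be recognized.

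A learner could now test a point by trying one of its keys. Each negative point therefore revokes a random list of keys. With probability $2^{-M\,\mathrm{polylog}(M)}$ this list contains every key the learner has.

Two difficulties remain.

1. For decoding to work, negative points must not revoke each other. Enforcing this is itself a concept of the same kind. We handle it by a recursion with $\log M$ *layers*.
2. Once a level is known, its lists can be read, and each would hand the learner many new keys. We add *bundles* of dummy keys, so that a mistake exposes only a few bundles and each bundle is cheap to revoke.

**Parameters.** Let $r$ be large and put
$$M=2^r,\qquad \beta=M^{-3},\qquad N=M^7 .$$
Let $b$ be the least integer with $2^b\ge(b+1)M$, and put $n=2^b$. Then $b=O(r)$ and $n=O(rM)$. A further integer $W$ tends to infinity after everything else is fixed. The notation $o(1)$ refers to this limit and is uniform over learners.

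**Streams.** We let labelled points arrive in continuous time, as a Poisson process with a given intensity measure. A *mistake-driven learner* holds a classifier $f_\theta$ at each time $\theta$. This classifier is a function of $\theta$, of private randomness, and of the misclassified arrivals before $\theta$ together with their times.

We use two elementary facts. Up to a stopping time, the expected number of mistakes on any part of the stream equals the expected integral of the misclassified intensity of that part. Also, if we rerun the learner with the same randomness while *ignoring* some arrivals, the two runs agree until an ignored arrival is misclassified.

### 6.1 The concepts of a gadget

**Points.** The *cells* are the pairs $e=(k,i)$ with $0\le k\le r$ and $i\in[M]$, in lexicographic order. We call $k$ the *layer*. A point $y$ consists of an *address* $a\in Y_{-1}:=[W^3]$, followed by a triple for each cell $e=(k,i)$:
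$$\text{a check symbol } m_e\in F_e,\qquad \text{a pad } \pi_e:Y_{-1}\to F_e,\qquad \text{a table } T_e:Y_{k-1}\to F_e .$$
Here $F_e$ is a finite field. We write $y^{(k)}$ for the prefix of $y$ through layer $k$, and $Y_k$ for the set of such prefixes. Thus $y^{(-1)}=a$. The part of $y$ before cell $e$ is $y^{<e}$. The domain is $Y=Y_r$.

The fields are chosen in order. Each $F_e$ is large enough to contain disjoint copies of the set of addresses and of the set of all $y^{<e}$, and to encode the datum $\omega_e$ below. These requirements involve only earlier fields. All encodings are injective and fixed in advance.

**Secrets.** There are $W$ *nodes* of each level $j\in[M]$. The nodes $v$ receive uniformly random distinct addresses $a_v$. Then, for each cell $e=(k,i)$ in order, we draw the following.

- A polynomial $q_e$ over $F_e$ of degree at most $4$. Its four lower coefficients are independent and uniform. Its top coefficient encodes $\omega_e$.
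- For every node $v$, a uniformly random table $T_{v,e}:Y_{k-1}\to F_e$.
- For every node $v$, a share $\sigma_{v,e}$. It equals $q_e(a_v)$ if $v$ has level at least $i$, and is uniform otherwise.

The datum $\omega_{(k,i)}$ lists the nodes $v$ of level at most $i$ with their addresses. It also lists $q_{e'}$, $T_{v,e'}$ and $\sigma_{v,e'}$ for these nodes and for all cells $e'=(k',i')\neq(k,i)$ with $k'\le k$ and $i'\le i$.

A point $y$ *opens* a node $v$ at the cell $e=(k,i)$ if
$$\pi_e(a_v)+T_{v,e}\big(y^{(k-1)}\big)=\sigma_{v,e}. \tag{1}$$

A *$k$-block* is an interval $\{s2^k+1,\dots,(s+1)2^k\}\subseteq[M]$. The *$(k,j)$-word* of $y$ is its prefix $(y^{<e},m_e)$, where $e=(k,j)$.

**Definition 2 (Marked words).** We proceed by induction on $k$. For a $k$-block $J$, let $\mathcal N_k(J)$ be the set of elements of $Y_k$ whose $(k,j)$-word is marked for some $j\in J$. A $(k,j)$-word is *marked* if the following hold.

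- **(M1)** Its address is $a_v$ for a node $v$ of level $j$, and $m_e=q_e(y^{<e})$ for $e=(k,j)$.
- **(M2)** It opens every node of level below $j$ at every cell $(k,i)$ with $i<j$.
- **(M3)** The set $\Delta=\{w\in Y_{k-1}: T_{(k,i)}(w)\ne T_{v,(k,i)}(w)\text{ for some }i<j\}$ has size at most $B$.
- **(M4)** If $k\ge1$ and $J'$ is the $(k-1)$-block containing $j$, then $y^{(k-1)}\in\mathcal N_{k-1}(J')$ and $\Delta\cap\mathcal N_{k-1}(J')=\emptyset$.

The number $B=2^{O(r^3)}$ is fixed in Section 6.2. The negative set of the gadget is $\mathcal N:=\mathcal N_r([M])$.

In words, $\Delta$ is the list of revoked keys, and (M4) prevents marked words of the same $(k-1)$-block from revoking one another.

**Lemma 2 (Few traces).** *Let $Z\subseteq Y$ have size $z\ge1$. As the secrets vary, $Z\cap\mathcal N$ takes at most $\big(3M(B+1)^rz\big)^{55(r+1)}$ values.*

### 6.2 The distribution of a gadget

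Points are generated cell by cell, and every unspecified entry is independent and uniform. A *blank* has a uniform address and pads chosen so that it opens every node at every cell. Let $\nu_\circ$ be its distribution given the secrets.

**Slots and bundles.** We store independent blanks in *stages* $k=r,r-1,\dots,0$. Stage $k$ starts from a set $I_k$ of *items*, each of which is a collection of blanks.

- The items of stage $r$ are $N$ single blanks $x_1,\dots,x_N$. These are the *clean points*.
- For $0\le i\le b$, the *slots* of stage $k$ and *tier* $i$ are the elements of $[N]^i\times I_k$. The tier-0 slot $\iota$ holds the item $\iota$ itself. For $i\ge1$, the slot $(c_1,\dots,c_i,\iota)$ holds as many new blanks as $\iota$ has.
- A *bundle* is either a single slot of tier 0, or the set of all slots with a given stage, positive tier and first coordinate.
- For $k\ge1$, the items of stage $k-1$ are the $bN$ bundles of stage $k$ of positive tier.

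The *objects* are the clean points and the bundles of positive tier. Every stored blank belongs to exactly one object. Every bundle represents an object: itself if its tier is positive, and its item otherwise.

Each stage has at most $N^{b+2}$ slots. So the total number of stored blanks, which we take as $B$, is $2^{O(r^3)}$.

**Definition 3 (Selection).** A *selection* $\Lambda$ is a set of slots such that:

- it has at most $n$ slots of each stage;
- if it meets a bundle of tier $i$, it contains at least $2^i$ slots of that bundle;
- the bundles it meets represent distinct objects.

We say that $\Lambda$ *touches* these objects. Let $\Lambda_k$ be the set of prefixes $x^{(k-1)}$ of the blanks $x$ held by its slots of stage at least $k$. The selection *covers* a set $\mathcal S$ of objects if it contains the tier-0 slot of every member of $\mathcal S$ that is an item.

The set $\mathcal L$ of all selections satisfies
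$$\log|\mathcal L|\le(r+1)\,n\log(N^{b+2}+1)=O(Mr^4).$$

**Negative points.** For $j\in[M]$ and $\Lambda\in\mathcal L$, a sample from $\nu_{j,\Lambda}$ is generated as follows. Choose a uniform node $v$ of level $j$ and use the address $a_v$. In each cell $e=(k,i)$:

- if $i=j$, set $m_e=q_e(y^{<e})$;
- choose $\pi_e$ so as to open all nodes of level below $j$;
- let $T_e$ agree with $T_{v,e}$ outside $\Lambda_k$.

With probability $1-o(1)$, no stored blank has the address of a node. In that case no prefix of a stored blank is marked. Induction on $k$ then shows that every sample from $\nu_{j,\Lambda}$ has a marked $(k,j)$-word for each $k$. So these samples lie in $\mathcal N$, and the clean points do not.

**The stream.** Put
$$\eta=\beta^{M+1}/|\mathcal L|,\qquad \tau=4M/\eta .$$
Samples from $\nu_{j,\Lambda}$ arrive at rate $\beta^j/|\mathcal L|$ with label $-1$. Such an arrival has level $j$ and touches the objects that $\Lambda$ touches. Each clean point arrives at rate $\eta/N$ with label $+1$, and touches itself. None of $B$, $|\mathcal L|$, $\eta$ and $\tau$ depends on $W$.

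### 6.3 Proof of hardness

Fix a mistake-driven learner whose randomness is independent of the gadget. Write $\nu[f]$ for the probability that $f=+1$ under $\nu$. At time $\theta$, let $t$ be the highest level of an earlier mistake, or $0$ if there is none. Let $\mathcal S$ be the set of objects touched by earlier mistakes.

**Lemma 3 (Unseen levels look alike).** *There are random variables $\xi_\theta\ge0$, with $\mathbb E\,\xi_\theta=o(1)$ uniformly in $\theta\le\tau$, such that for all $j,j'>t$ and all $\Lambda$,*
$$\big|\nu_{j,\Lambda}[f_\theta]-\nu_{j',\Lambda}[f_\theta]\big|\le\xi_\theta .$$
*If $\Lambda$ covers $\mathcal S$, then also $\big|\nu_{j,\Lambda}[f_\theta]-\nu_\circ[f_\theta]\big|\le\xi_\theta$.*

To use the second statement we must keep $\mathcal S$ small. Say that a mistake *leaks* if its selection meets two bundles of the same stage and tier whose objects no earlier mistake has touched.

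**Lemma 4 (No leaks).** *With probability $1-O(r^8/M)$, none of the first $M$ mistakes made by time $\tau$ leaks.*

In words, whatever the learner could find in two new bundles, it is much more likely to find in one bundle of the next tier.

**Lemma 5 (A gadget is hard).** *If $r$ is large and $W$ is large in terms of $r$, then with probability at least $0.99$ the learner makes at least $M$ mistakes by time $\tau$.*

### 6.4 Stacking gadgets

A *stack* contains $M$ independent gadgets, with negative sets $\mathcal N^1,\dots,\mathcal N^M$. Its points are the tuples
$$(p,y,s_1,\dots,s_p),\qquad p\in[M],\quad y\in Y,\quad s_i\in F'_i .$$
The finite fields $F'_i$ are chosen in order. Each is large enough to contain a copy of $[M]\times Y$ and to allow the following encoding. Let $\lambda_i$ be a line over $F'_i$ with an independent uniform intercept, whose slope encodes $\mathcal N^1,\dots,\mathcal N^{i-1}$ and $\lambda_1,\dots,\lambda_{i-1}$.

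The tag $s_i$ is *valid* if $s_i=\lambda_i(p,y)$. A point is positive exactly when all its tags are valid and $y\notin\mathcal N^p$. Let $\mathcal H_r$ be the class of all concepts obtained in this way.

**Lemma 6.** *The VC-dimension of $\mathcal H_r$ is $O(r^5)$.*

Let $\bar\nu$ be the negative intensity of a gadget, averaged over its secrets and blanks. The stream of a stack has two kinds of arrivals.

- **Gadget $p$.** Its stream runs with all rates multiplied by $\beta^p$. Each $y$ is presented as $(p,y)$ with valid tags.
- **Decoy $p$.** For every $p'>p$, points $(p',y)$ arrive with intensity $\beta^p\bar\nu$ and label $-1$. Their first $p$ tags are valid and the others are uniform.

The total rate is at most $1$. Decoy $p$ hides the later gadgets, which would otherwise reveal gadget $p$. Put $\tau_p=\beta^{-p}\tau$.

**Lemma 7.** *Fix $p$ and a mistake-driven learner for the stack, and take $r$ and $W$ as in Lemma 5. With probability at least $0.98$, by time $\tau_p$ the learner has made $M$ mistakes on gadget $p$ or $M^2$ mistakes in total.*

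The lower bound in Theorem 1 follows by placing $\Omega(d/r^5)$ independent stacks side by side.

## 7 Conclusions and Open Problems

Learning a VC class from random counterexamples costs $d\log^2(1/\epsilon)$ queries in the worst case, up to doubly logarithmic factors. The same rate is available from attackers that only faintly resemble natural errors.

We have not determined the power of $\log\log(1/\epsilon)$, and our lower bound says nothing when $d<C\ell^5$. The hard class is artificial and has an enormous domain, so natural classes may be easier. On the side of robustness, Algorithm 1 still presents auxiliary classifiers to the attacker. Theorem 2 shows that a good test for attacks exists when learning fails, but does not construct an efficient one.

## A Proofs

We use one published result.

**Fact (Blumer et al., 1989).** *Let $\mathcal H$ have VC-dimension at most $d$, and let $\alpha\le1/2$. Draw $O\big((d\log(1/\alpha)+\log(1/\delta))/\alpha\big)$ independent examples from any distribution, labelled by $h\in\mathcal H$. With probability at least $1-\delta$, every consistent hypothesis in $\mathcal H$ has error at most $\alpha$.*

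### Proof of Lemma 1

Let $E$ be the error set of $g$. Call a step of a pass *bad* if $R(f_i)>\eta/8$. In a bad step the measure $\varphi_i=\min(\mathbf A(f_i),\mathrm{EQ}(f_i))$ has mass at least $\gamma$. It is supported on the error set $(U\setminus E)\cup(E\setminus U)$ of $f_i$. A bad step has *type I* if $\varphi_i(U\setminus E)\ge\gamma/2$, and *type II* otherwise.

*Type I.* Since $h_i$ has error at most $\gamma/4$ under $\mathbf A(f_i)$, it is correct on a subset of $U\setminus E$ of $\varphi_i$-mass at least $\gamma/4$. On this subset $h_i=g$, so the subset leaves $U$. Hence $\psi=\mathcal D(U\setminus E)$ decreases by at least
$$\tfrac\gamma4R(f_i)\ge\tfrac\gamma8(\psi+\epsilon/8).$$
Within a pass, $\psi+\epsilon/8$ never increases and stays in $[\epsilon/8,2]$. So a pass has at most $(8/\gamma)\ln(16/\epsilon)\le k/16$ steps of type I.

*Type II.* Call a pass *heavy* if it has at least $k/16$ steps of type II. For a heavy pass $s$, let $\rho_s$ be $1/k$ times the sum, over these steps, of $\varphi_i$ restricted to the current set $E\setminus U$. Define the measure $\kappa=(8/\eta)\,\mathcal D(\cdot\cap E)$, which has mass at most $8$. Then:

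- $\rho_s$ has mass at least $\gamma/32$;
- $\rho_s\le\kappa$, because $\mathrm{EQ}(f_i)\le(8/\eta)\mathcal D$ in a bad step;
- $\rho_s$ is at most the mixture sampled at the end of pass $s$;
- $\rho_s$ is supported on the set $V_s$ of points of $E$ that leave $U$ during pass $s$.

Let $s'>s$ be another heavy pass. Every point of $V_{s'}$ is an error of one of $k$ hypotheses that are consistent with the last batch of pass $s$. Therefore $\rho_s(V_{s'})\le k\alpha$. The densities $w_s=d\rho_s/d\kappa\in[0,1]$ thus satisfy $\int w_sw_{s'}\,d\kappa\le k\alpha$.

Suppose there are $H$ heavy passes, and let $\Sigma\ge H\gamma/32$ be the total mass of their measures. By Cauchy–Schwarz,
$$\Sigma^2\le8\int\Big(\sum_sw_s\Big)^2d\kappa\le8\Sigma+8H^2k\alpha\le8\Sigma+\Sigma^2/2 .$$
Hence $\Sigma\le16$ and $H\le512/\gamma\le P/8$.

It follows that at most $\frac18+\frac1{16}+\frac1{16}=\frac14$ of the steps of the epoch are bad. Wherever the majority errs, at least $Pk/4$ functions of risk at most $\eta/8$ err. By Markov's inequality the majority has risk at most $\eta/2$. ∎

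### Proof of Theorem 2

There are $\mathrm{poly}(L/\gamma)$ batches. Given the past, each consists of independent draws from one distribution. By the Fact and a union bound, the run is typical with probability at least $1-\delta$. Now apply Lemma 1 with $\eta=1,\frac12,\dots,2^{1-\lceil L\rceil}$. The number of rounds is $\lceil L\rceil P(km+m')=O(\gamma^{-4}L^2Z)$, and the number of presented functions is at most $\lceil L\rceil Pk$. ∎

### Proof of Lemma 2

Let $\Gamma_k(z)$ be the largest number of possible sets $Z\cap\mathcal N_k(J)$, over all $k$-blocks $J$ and all $Z\subseteq Y_k$ of size at most $z$. Put $\Gamma_{-1}=1$. It suffices to prove
$$\Gamma_k(z)\le(3Mz)^{55}\,\Gamma_{k-1}\big((B+1)z\big).$$

Through its top coefficient, $q_{(k,j)}$ decides (M1)–(M3) for all $(k',j')$-words with $k'\le k$ and $j'\le j$. By induction on $k'$, it therefore determines $\mathcal N_{k'}(J')$ for every $k'\le k$ and every $k'$-block $J'\subseteq[j]$.

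Fix the secrets, and consider the marked $(k,j)$-words of elements of $Z$, for $j\in J$. Each can be named by an element of $Z$ and a level. Call $j\in J$ *readable* if

- (a) five distinct such words have level $j$, or
- (b) six such words have distinct levels that exceed $j$ and lie in the same half of $J$.

In either case these words determine $q_{(k,j)}$, by a rule that does not depend on the secrets. In case (a), condition (M1) gives five values of the polynomial.

In case (b), let $J'$ be that half and let $y'$ be the word of highest level. Put $w=y'^{(k-1)}$. By (M4), $w\in\mathcal N_{k-1}(J')$. Let $y$ be any of the other five words, with address $a_v$. By (M4) again, $w$ is not in the set $\Delta$ of $y$. So for $e=(k,j)$, condition (M2) for $y'$ gives
$$\pi^{y'}_e(a_v)+T^{y}_e(w)=\pi^{y'}_e(a_v)+T_{v,e}(w)=\sigma_{v,e}=q_e(a_v).$$
These are values of $q_e$ at five distinct addresses.

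Let $j^*$ be the largest readable level, or $\min J-1$ if there is none. Above $j^*$, each level has at most four marked words, and each half has at most six occupied levels. Thus there are at most $48$ marked words above $j^*$. We record $j^*$, the case (a) or (b), the words that make $j^*$ readable, and the marked words above $j^*$. There are at most $(2M+1)(Mz+1)^{54}\le(3Mz)^{55}$ records.

A record decides everything except (M4) at the levels $j\le j^*$ in the half $J'$ that contains $j^*$. Indeed, an earlier half is contained in $[j^*]$ and is determined by $q_{(k,j^*)}$.

An element of $Z$ satisfies (M1) for at most one level. Collect the prefixes $y^{(k-1)}$ and the sets $\Delta$ of the undecided elements that satisfy (M1)–(M3). This gives a set $Z'\subseteq Y_{k-1}$ of size at most $(B+1)z$, determined by the record. The remaining information is $Z'\cap\mathcal N_{k-1}(J')$, which has at most $\Gamma_{k-1}((B+1)z)$ possible values. ∎

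### Proof of Lemma 3

First fix a number $t$ and a set $\mathcal S$ of objects. Let $\mathcal K$ consist of the following *exposed* data:

- the addresses, tables and shares of the nodes of level at most $t$;
- the polynomials $q_{(k,i)}$ with $i\le t$;
- the clean points in $\mathcal S$;
- for each positive-tier bundle in $\mathcal S$, of stage $k$ say, the prefixes $x^{(k-1)}$ of all its blanks.

An arrival that is clean or has level at most $t$, and that touches only objects of $\mathcal S$, can be generated from $\mathcal K$ and independent coins. Call the nodes of level above $t$ *hidden*. Call a stored blank a *$k$-key* if its layer $k$ is exposed.

Define a distribution $\mu_\Lambda$ from $\mathcal K$ as follows. The address $a$ is uniform. In the cell $e=(k,i)$, the pad opens the nodes of level at most $t$. Let $\sigma=q_e(a)$ if $i\le t$, and let $\sigma$ be uniform otherwise. Set
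$$T_e\big(x^{(k-1)}\big)=\sigma-\pi_e^x(a) \tag{2}$$
for every $k$-key $x$ that is not held by a slot of $\Lambda$ of stage at least $k$. All other entries are uniform. (If two keys share an address, resolve conflicts arbitrarily.) Define $\mu_\circ$ in the same way, but without (2).

Suppose $\Lambda$ covers $\mathcal S$. A $k$-key is either a clean point or a member of a bundle of stage $k'>k$. It is then held by a slot of $\Lambda$ of stage $r$ or $k'-1$ respectively, and both are at least $k$. So (2) is void and $\mu_\Lambda=\mu_\circ$.

**Claim.** *Let $(\nu,\mu)$ be $(\nu_{j,\Lambda},\mu_\Lambda)$ with $j>t$, or $(\nu_\circ,\mu_\circ)$. Given the gadget, draw $y,y'$ independently from $\nu$. Then the law of $(\mathcal K,y,y')$ is within total variation $o(1)$ of the law in which $y,y'$ are independent samples from $\mu$ given $\mathcal K$.*

Consider $\nu_{j,\Lambda}$. With probability $1-o(1)$, the two samples use distinct nodes $v,v'$, and all nodes and blanks have distinct addresses. Condition on such nodes and addresses.

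For a hidden node $v''$ and a $k$-key $x$, the two entries on the left of (1) are uniform subject to their sum. Different pairs $(v'',x)$ involve different entries. We may therefore draw the pad entry uniformly and let it determine the table entry.

After this change, $\mathcal K$ can be generated first, without reference to hidden addresses. In particular, $a_v$ and $a_{v'}$ are within $o(1)$ of being uniform and independent of each other and of $\mathcal K$. The remaining variables are then generated cell by cell. An entry of a hidden table of layer $k$ is fresh and uniform unless its argument is the prefix of a $k$-key.

Condition on $\mathcal K$ and on all variables of the cells before $e=(k,i)$. We examine cell $e$ of the two samples.

- *Check symbols and shares.* If $i\le t$, the check symbols are uniform and the shares of $v,v'$ are $q_e(a_v),q_e(a_{v'})$. If $i>t$, each of these four values is either fresh or a value of $q_e$. The arguments are distinct and $q_e$ has four fresh coefficients, so the four values are independent and uniform.
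- *Pads.* They open the nodes of level at most $t$. At the address of a hidden node of level below $j$, they are masked by two distinct fresh entries of that node's table. Their other entries are uniform by definition.
- *Tables.* At the prefixes of $k$-keys outside $\Lambda_k$ they satisfy (2), by (1). Every other entry is either redrawn or a fresh entry of $T_{v,e}$ or $T_{v',e}$. The pads above do not use these two tables, since $v$ and $v'$ have level $j$.

Thus the two cells are independent, and each follows the rule defining $\mu_\Lambda$. For $\nu_\circ$ the argument is the same, and only the pads need attention. This proves the Claim.

Let $f$ be any function of $\mathcal K$ and independent coins. By the Claim,
$$\mathbb E\big(\nu[f]-\mu[f]\big)^2=\mathbb E\big(\mathbf 1_{f(y)=1}-\mu[f]\big)\big(\mathbf 1_{f(y')=1}-\mu[f]\big)=o(1). \tag{3}$$

Now fix $\theta\le\tau$. Condition on the times of the $A$ arrivals before $\theta$, and on their levels and selections or their clean indices. These data are independent of the secrets and blanks.

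Each subset of the arrivals defines a pair $(t,\mathcal S)$. It also defines the classifier that the learner would hold if exactly these arrivals had been its mistakes. Equation (3) applies to that classifier. Let $\xi_\theta$ be the sum of $|\nu[f]-\mu[f]|$ over all $2^A$ subsets and over all pairs $(\nu,\mu)$ in the Claim.

There are at most $M|\mathcal L|+1$ such pairs, and $\mathbb E\,2^A\le e^{\tau}$. Neither bound depends on $W$, so $\mathbb E\,\xi_\theta=o(1)$. The actual mistakes form one of the subsets, and the lemma follows from the triangle inequality. ∎

### Proof of Lemma 4

In this proof every run stops at its $M$-th mistake or at time $\tau$. The mistakes of a run touch at most
$$u:=(r+1)nM=O(r^2M^2)$$
objects. Fix a stage $k$ and a tier $i$, and let $\mathcal E$ be the event that some mistake leaks there. We may assume $i<b$, because meeting two bundles of tier $b$ would take more than $n$ slots.

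Among the objects represented by the bundles of this stage and tier, choose a set $G$ by including each independently with probability $1/u$. Also choose $c\in[N]$ uniformly. Let $O_c$ be the bundle of stage $k$ and tier $i+1$ with first coordinate $c$. Let $\mathcal U$ be the set of selections that do not touch $O_c$ and that touch exactly two objects of $G$, both through bundles of stage $k$ and tier $i$.

The *reference run* ignores all arrivals that touch $G\cup\{O_c\}$. Say that a set of selections *fires* if, during the reference run, an arrival with a selection from that set is misclassified by the current classifier.

*Step 1: a leak makes $\mathcal U$ likely to fire.* Fix a true run in $\mathcal E$, a mistake that leaks at this stage and tier, and two objects that witness the leak. With probability at least
$$u^{-2}(1-1/u)^u(1-u/N)\ge1/(8u^2),$$
these two objects lie in $G$ and no other touched object lies in $G\cup\{O_c\}$. The true run and the reference run then agree until that mistake, so $\mathcal U$ fires. Hence
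$$\mathbb P(\mathcal E)\le8u^2\,\mathbb P(\mathcal U\text{ fires}).$$

*Step 2: merging.* Given $\Lambda\in\mathcal U$, replace each of its slots $s$ in those two bundles by $(c,s)$. The result has the same size and meets $O_c$ in at least $2^{i+1}$ slots. It is therefore a selection. It touches $O_c$ and no object of $G$. This map is injective and preserves rates. Let $\mathcal U'$ be its image.

Condition on $G$, $c$, the secrets, the blanks outside $G\cup\{O_c\}$, and the reference run. The blanks in $G\cup\{O_c\}$ are still independent samples from $\nu_\circ$. The probability that $\mathcal U$ fires is a function of the blanks in the slots $s$ of the stage-$k$, tier-$i$ bundles representing $G$. The probability that $\mathcal U'$ fires is the same function of the blanks in the slots $(c,s)$. These two families of blanks have the same law, so
$$\mathbb P(\mathcal U\text{ fires})=\mathbb P(\mathcal U'\text{ fires}).$$

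*Step 3: $\mathcal U'$ rarely fires.* Consider the run that ignores only the arrivals touching $G$. It agrees with the reference run until one of its mistakes touches $O_c$. If $\mathcal U'$ fires, such a mistake must occur. But this run does not depend on $c$, and its mistakes touch at most $u$ objects. So $\mathbb P(\mathcal U'\text{ fires})\le u/N$.

Together these steps give $\mathbb P(\mathcal E)\le8u^3/N=O(r^6/M)$. A union bound over the $O(r^2)$ stages and tiers finishes the proof. ∎

### Proof of Lemma 5

Say that a mistake *jumps* if its level exceeds $t+1$. Let $\zeta$ be the earliest of $\tau$ and the times of the $M$-th mistake, the first jump and the first leak.

*Jumps are unlikely.* By Lemma 3, the rate of jumps at time $\theta$ is at most $\xi_\theta$ plus $2\beta$ times the rate of mistakes of level $t+1$. At most $M$ mistakes occur up to time $\zeta$. So the probability of a jump up to time $\zeta$ is at most $2\beta M+o(1)$.

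*Blanks are rarely labelled positive.* Before $\zeta$ we have $t<M$. Each earlier mistake has added at most $b+1$ items of any given stage $k$ to $\mathcal S$. Indeed, for $k<r$ it adds at most one through tier 0 of stage $k$, and at most one through each positive tier of stage $k+1$. For $k=r$ it adds at most one clean point.

Since $(b+1)M\le n$, the tier-0 slots of these items form a selection $\Lambda$ that covers $\mathcal S$. Samples from $\nu_{t+1,\Lambda}$ arrive at rate at least $\eta/\beta$. By Lemma 3,
$$\frac\eta\beta\;\mathbb E\int_0^\zeta\nu_\circ[f_\theta]\,d\theta\le M+o(1). \tag{4}$$

*Clean points behave like fresh blanks.* Fix $s\in[N]$, and use primes for the run that ignores all arrivals touching $x_s$. Given the secrets, this run is independent of $x_s\sim\nu_\circ$. Hence
$$\mathbb P\big(\theta\le\zeta',\,f'_\theta(x_s)=1\big)=\mathbb E\big[\mathbf 1_{\theta\le\zeta'}\,\nu_\circ[f'_\theta]\big].$$
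The two stopped runs coincide unless a mistake of the true run up to time $\zeta$ touches $x_s$. Summed over $s$, the probabilities of this exception total at most $u$. Therefore
$$\frac1N\sum_s\mathbb P\big(\theta\le\zeta,\,f_\theta(x_s)=1\big)\le\mathbb E\big[\mathbf 1_{\theta\le\zeta}\,\nu_\circ[f_\theta]\big]+\frac{2u}N .$$
Multiply by $\eta$, integrate over $\theta\le\tau$, and use (4). The expected number of correctly classified clean arrivals up to time $\zeta$ is at most $\beta M+8Mu/N+o(1)$.

The number of clean arrivals by time $\tau$ is Poisson with mean $4M$. Combining these estimates with Lemma 4, the following all hold with probability $1-O(r^8/M)-o(1)$:

- there is no jump or leak up to time $\zeta$;
- every clean arrival up to time $\zeta$ is a mistake;
- there are at least $M$ clean arrivals by time $\tau$.

If there were fewer than $M$ mistakes by time $\tau$, the first statement would give $\zeta=\tau$, contradicting the other two. ∎

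### Proof of Lemma 6

Let $Z$ be a set of $z$ points. At most $z+1$ labellings of $Z$ have fewer than two positive points. For any other labelling from $\mathcal H_r$, name two positive points whose first coordinates $p\le p'$ are as large as possible.

Their tags are valid, so their arguments in $[M]\times Y$ differ, and their $p$-th tags determine $\lambda_p$. This gives $\lambda_1,\dots,\lambda_{p-1}$ and $\mathcal N^1,\dots,\mathcal N^{p-1}$. Every positive point with first coordinate above $p$ has been named. It remains to specify the trace of $\mathcal N^p$ on at most $z$ points.

If $Z$ is shattered, Lemma 2 therefore gives
$$2^z\le(z+1)^2\big(3M(B+1)^rz\big)^{55(r+1)} .$$
Since $\log B=O(r^3)$, we get $z=O(r^5+r\log z)$, and so $z=O(r^5)$. ∎

### Proof of Lemma 7

Let the reference run ignore all gadgets and decoys with index above $p$. The lines $\lambda_1,\dots,\lambda_p$, the earlier gadgets and the remaining decoys are independent of gadget $p$. We may count them, with their arrivals, as private randomness. By Lemma 5 with time rescaled, the reference run makes $M$ mistakes on gadget $p$ by time $\tau_p$, with probability at least $0.99$.

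Stop the reference run at time $\tau_p$ or at its $M^2$-th mistake. We bound the expected number of ignored arrivals that it misclassifies.

The expected number of ignored clean arrivals is at most $\tau_p\sum_{p'>p}\beta^{p'}\eta\le8\beta M$.

The reference run is independent of the later gadgets and of the intercepts of the later lines. Average over these. Then the ignored negative arrivals with first coordinate $p'$ have $y$ distributed proportionally to $\bar\nu$, and their tags after the $p$-th are uniform. So their mean intensity is at most $\sum_{i\ge1}\beta^i\le2\beta$ times the intensity of the corresponding part of decoy $p$. The stopped run makes at most $M^2$ mistakes on that decoy. Hence it misclassifies at most $2\beta M^2$ ignored negative arrivals in expectation.

The true run therefore agrees with the stopped reference run, except with probability $8\beta M+2\beta M^2\le0.01$. ∎

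### Proof of Theorem 1

The upper bound follows from Theorem 2. For the lower bound, note that $M\le\log\tau_M=O(Mr^4)$. Let $r$ be the largest integer with $\tau_M\le1/\epsilon$. Then $r\le\ell$ and $M=\Omega(L/\ell^4)$.

Let $d_0=O(\ell^5)$ be the bound from Lemma 6, and put $K=\lfloor d/d_0\rfloor$. For a suitable constant $C$ we have $K\ge1$, and hence $K\ge d/(2d_0)$. Let $\mathcal H$ be the product of $K$ copies of $\mathcal H_r$ on disjoint domains, with one extra point that is always negative. Its VC-dimension is at most $d$.

Draw $K$ independent stacks. They define a target $h\in\mathcal H$. Let $\mathcal D$ be the sum of their intensities divided by $K$, with the remaining mass on the extra point. The combined stream then consists of samples from $\mathcal D$ arriving at rate $K$.

With probability $1-o(1)$, all labels assigned in the stream up to time $\tau_M$ agree with $h$. For gadgets this was shown in Section 6.2. A decoy point has at least one uniform tag, which is valid with probability $o(1)$.

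*Every mistake-driven learner makes many mistakes.* Apply Lemma 7 to each stack and each $p$, counting the rest of the stream as private randomness. By Markov's inequality, with probability at least $0.96$ its conclusion holds for at least half of the $KM$ pairs. A stack for which it holds for $j$ values of $p$ has at least $jM$ mistakes. So for large $W$, with probability at least $0.95$, there are at least $KM^2/2$ mistakes with respect to $h$ by time $\tau_M$.

*An EQ-learner makes few mistakes.* Suppose that $\mathcal H$ can be EQ-learned with $q$ queries. Deploy each query until it misclassifies an arrival, and use that arrival as the oracle's answer. It has exactly the distribution $\mathrm{EQ}(f)$. A query of risk zero stays deployed forever and makes no mistakes. After the last query, deploy the output.

If the output has risk at most $\epsilon$, its expected number of mistakes in a period of length $\tau_M$ is at most $K\tau_M\epsilon\le K$. So with probability at least $\frac23-\frac1{10}$ there are at most $q+10K$ mistakes by time $\tau_M$.

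The two events intersect. Therefore
$$q\ge K\big(M^2/2-10\big)=\Omega\!\left(\frac{d}{\ell^5}\cdot\frac{L^2}{\ell^8}\right),$$
which is the claimed bound. ∎
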